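# Multi-Task Learning Using One Indefinite Kernel: Sharp Bounds on the Margin Gained over Positive Semidefinite Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much margin a family of classification tasks can gain by sharing an indefinite kernel instead of a positive semidefinite (PSD) one. The input space is finite, and the margin is required under every input distribution. The indefinite kernel is bounded, may be random, and is used as a similarity function.

Within a factor of 4, such a kernel is equivalent to a PSD kernel that may depend on one unlabeled example of the task. If it serves $T$ tasks with margin $\gamma$, then a single PSD kernel serves them with margin $\sqrt{\gamma}\,T^{-1/4}$. This is optimal up to constants whenever $T^{-1/2}\le\gamma\le1$. For constant $\gamma$, multiple kernel learning with task-specific weights needs order $\sqrt T$ base kernels in the worst case to recover a constant margin. That many suffice, up to a factor logarithmic in $T$ and the number of inputs. Both exponents of $T$ remain optimal for deterministic indefinite kernels.

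For halfspaces with a geometric margin on a discretized sphere, the gain is exactly one dimension. Up to absolute constants, the best random indefinite kernel in dimension $d+1$ has the margin of the best PSD kernel in dimension $d$.

## 1 Introduction

Kernel-based Multi-Task Learning (MTL) lets related tasks share a feature space. In Multi-Task Multiple Kernel Learning (MT-MKL), this space is assembled from $M$ PSD base kernels, with weights that are common or partly task-specific [2, 3]. The statistical cost of selecting a shared kernel vanishes as the number of tasks grows [4]. The remaining issue is whether a good shared kernel exists.

Yousefi et al. [1] steer the kernel of each task toward a neighborhood-defining matrix. In contrast to kernel-target alignment [5], they allow this matrix to be indefinite. Their motivation, shared by the literature on indefinite kernels [6], is that the PSD requirement may exclude useful similarities. This raises a quantitative question. If one indefinite matrix is good for $T$ tasks, how good can a shared PSD kernel be, and how many base kernels does it take to replace the matrix?

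The theory of similarity functions [7, 8, 9] explains how to learn with an indefinite matrix $S$: one combines the similarities to randomly drawn examples, called landmarks. If all tasks have the same input distribution $P$ and the landmark weights are bounded, nothing is gained, because the PSD kernel $S\,\mathrm{diag}(P)\,S$ represents the same predictors. Balcan, Blum and Srebro [8] separate similarities from kernels for a fixed distribution, by allowing only about a $1/T$ fraction of the landmarks to be useful. Neither fact answers the question for tasks with different, unknown input distributions and few examples each.

We answer it for finite input spaces, with margins required under every input distribution and with random indefinite matrices allowed.

- An indefinite kernel is equivalent, within a factor of 4, to a PSD kernel chosen after seeing one unlabeled example (Theorem 1).
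- An indefinite kernel of margin $\gamma$ can be replaced by one PSD kernel of margin $\sqrt\gamma\,T^{-1/4}$. On $N$ inputs, it can also be replaced by $O(\gamma^{-2}\sqrt T\log(2NT))$ base kernels of combined margin $\gamma/12$ (Theorem 2).
- The first bound is optimal up to constants, and the factor $\sqrt T$ in the second is necessary. Deterministic matrices come arbitrarily close to both exponents (Theorem 3).
- For halfspaces with a geometric margin, each unlabeled example given to the kernel removes exactly one dimension, up to constants depending on the number of such examples (Theorem 4).

Several ingredients come from work on the limits of PSD embeddings. The link between margin and discrepancy through Grothendieck's inequality is due to Linial and Shraibman [11]. Sparse random classes appear in [10, 12], and subsets of lines of a finite plane appear in [13]. Random embeddings are studied in [17]. For PSD kernels, the logarithmic margin of thresholds is known [14], and a polynomial decay for halfplanes was proved by Fourier analysis in [15, 16]. Our contribution to that subject concerns indefinite and landmark-dependent kernels. Hu et al. [18] also build representations from unlabeled samples, and measure them by their length in bits.

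Section 2 defines the margins, and Section 3 gives the characterization. Section 4 compares indefinite kernels with shared kernels and with MT-MKL. Section 5 treats halfspaces, and Section 6 concludes. All proofs are in the Supplementary Materials.

Throughout, a prime denotes transposition, $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. The letters $c,C$ denote positive constants that depend only on their subscripts.

## 2 Multi-Task Margins with Indefinite Matrices

Let $\mathcal X$ be a set of $N$ inputs. Task $t\in[T]$ is a labeling $y_t:\mathcal X_t\to\{\pm1\}$ of a nonempty set $\mathcal X_t\subseteq\mathcal X$. It is *total* if $\mathcal X_t=\mathcal X$. A distribution $P$ on $\mathcal X_t$ is encoded by the vector $u=y_tP\in\mathbb R^{\mathcal X}$, so that $P=|u|$. These vectors form a simplex $U_t$. Put $U=\bigcup_tU_t$.

Let $\mathcal K$ be the set of PSD matrices on $\mathcal X$ with diagonal entries at most 1. If $K\in\mathcal K$ has feature map $\phi$, write

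$$\|u\|_K=\sqrt{u'Ku}=\Big\|\sum_xu(x)\phi(x)\Big\|.$$

Here $u'Ku$ is the unnormalized kernel-target alignment. By convex duality, $\min_{u\in U_t}\|u\|_K$ is the hard margin of $K$ on task $t$, without offset. The best margin of a shared kernel is therefore

$$\gamma_0=\max_{K\in\mathcal K}\ \min_{u\in U}\|u\|_K .$$

The averaged target kernel $\frac1T\sum_ty_ty_t'$ shows that $\gamma_0\ge T^{-1/2}$. Upper bounds on $\gamma_0$ also apply to soft margins, since a predictor of norm at most $R$ has hinge loss at least $1-R\|u\|_K$ under $|u|$.

Let $\gamma_{\rm mkl}(M)$ be the largest margin attainable on all tasks when $M$ base kernels $K^1,\dots,K^M\in\mathcal K$ are shared and each task selects its own convex combination. Every such combination is dominated in the PSD order by $M$ times the uniform one. Hence

$$\gamma_{\rm mkl}(M)\le\sqrt M\,\gamma_0. \tag{1}$$

This domination holds however the weights are selected. With normalized base kernels, it covers the model of [1] for every choice of neighborhood-defining matrices.

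An *indefinite kernel* is any symmetric matrix $S\in[-1,1]^{\mathcal X\times\mathcal X}$. Its *edge* at $u=y_tP$ is

$$e(S,u)=\mathbb E_{z\sim P}\big|\mathbb E_{x\sim P}\,y_t(x)S(x,z)\big|\ \ge\ u'Su .$$

We define

$$\gamma_{\rm ind}=\sup_S\ \min_{u\in U}\ \mathbb E_S\,e(S,u),$$

where $S$ ranges over random indefinite kernels taking finitely many values. The following standard duality shows that the edge is a margin.

**Lemma 1.** *Let $S$ be a finitely valued random matrix with entries in $[-1,1]$, not necessarily symmetric. Suppose that $\mathbb E\,e(S,u)\ge\gamma>0$ for all $u\in U_t$. For every $P$ on $\mathcal X_t$ and $\varepsilon>0$, there are weights $\alpha_z\in[-1,1]$, depending only on $z$ and the column $S(\cdot,z)$, such that $h(x)=\mathbb E_{z\sim P,\,S}\,\alpha_zS(x,z)$ satisfies*

$$\mathbb E_{x\sim P}\Big(1-\frac{y_t(x)h(x)}{4\varepsilon\gamma}\Big)_+\le\varepsilon .$$

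*Conversely, if a predictor of this form has hinge loss at most $1/2$ at margin $\gamma$, then $\mathbb E\,e(S,y_tP)\ge\gamma/2$.*

For deterministic $S$, this is the goodness condition of [7], with signed weights as in [9]. It permits learning from $\mathrm{poly}(1/\gamma,1/\varepsilon)$ landmarks and labeled examples. A random $S$ can be redrawn for each landmark.

If $S$ is always PSD, then $\mathbb E\,e(S,u)\le\mathbb E\|u\|_S\le\|u\|_{\mathbb ES}$. Thus randomization and landmarks alone cannot improve on $\gamma_0$. Any gain requires indefiniteness.

## 3 The One-Landmark Characterization

Suppose that a PSD kernel may be chosen after seeing $k$ unlabeled examples $Z=(z_1,\dots,z_k)$ of the task. The resulting margin is

$$\gamma_k=\max_{(K_Z)_{Z\in\mathcal X^k}}\ \min_{u\in U}\ \mathbb E_{Z\sim|u|^k}\,\|u\|_{K_Z},\qquad K_Z\in\mathcal K .$$

It is nondecreasing in $k$, and for $k=0$ it agrees with the earlier definition.

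**Theorem 1.** *Every family of tasks satisfies $\gamma_1/4\le\gamma_{\rm ind}\le\gamma_1$.*

*Moreover, the random matrix $S$ giving the lower bound has the following property. For each task, distribution $P$ and $\varepsilon>0$, a single draw of $S$ admits a predictor $\mathbb E_{z\sim P}\,\alpha_zS(\cdot,z)$ with $|\alpha_z|\le1$ whose hinge loss at margin $\varepsilon\gamma_1$ is, in expectation over the draw, at most $\varepsilon+\|P\|_2/(\varepsilon\gamma_1)$.*

So when $P$ has no heavy atoms, one symmetric matrix drawn without knowledge of $P$ is enough.

## 4 The Price of a PSD Model

### 4.1 Conversion

**Theorem 2.** *Consider $T$ tasks on $N$ inputs, and let $\gamma=\gamma_{\rm ind}$.*

*(a) $\gamma_0\ge\sqrt\gamma\;T^{-1/4}$.*

*(b) If $M\ge576\,\gamma^{-2}\sqrt T\,\ln(2NT)$, then $\gamma_{\rm mkl}(M)\ge\gamma/12$.*

Both parts rest on a dichotomy. If inputs are shared by many tasks, then one landmark supplies a PSD kernel for many tasks at once. If inputs are shared by few tasks, then many target kernels can be superposed with little interference. The two effects balance at $\sqrt T$.

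### 4.2 Optimality

**Theorem 3.** *(a) For every $T$ and every $\gamma\in[T^{-1/2},1]$, there are at most $T$ total tasks on at most $T$ inputs with*

$$\gamma_{\rm ind}\ge\gamma/72,\qquad\gamma_0\le7\sqrt\gamma\;T^{-1/4}.$$

*(b) Let $0<\eta<1/4$, and let $T$ be a sufficiently large power of 4, depending on $\eta$. There are $T$ total tasks on $T$ inputs and a deterministic indefinite kernel $S$ such that*

$$u'Su\ge\eta/5000\quad\text{for all }u\in U,\qquad\gamma_0\le6\,T^{-1/4+\eta}.$$

*In addition, every PSD kernel that separates all these tasks has rank at least $c\,T^{1/2-2\eta}/\ln T$.*

Take $\gamma=1$ in (a). By (1) and Theorem 2(b), the number of base kernels needed for a small constant margin on this family lies between $c\sqrt T$ and $C\sqrt T\ln(2T)$.

In (b), one fixed matrix has constant alignment with every target under every input distribution. Yet MT-MKL needs order $T^{1/2-2\eta}$ base kernels for a constant margin, even if that same matrix defines the neighborhoods.

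## 5 Halfspaces

Let $d\ge1$ and $0<\delta\le1/2$. Let $\mathcal X$ and $\mathcal W$ be finite subsets of the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. Assume that both are *$\delta$-dense*, meaning that every point of the sphere is within Euclidean distance $\delta$ of each set. Task $w\in\mathcal W$ has labels $\mathrm{sign}\langle w,x\rangle$ on $\{x\in\mathcal X:|\langle w,x\rangle|\ge\delta\}$. Define

$$\psi_m(\delta)=\begin{cases}1,&m\le0,\\ 1/\ln(1/\delta),&m=1,\\ \sqrt\delta,&m=2,\\ \delta,&m\ge3.\end{cases}$$

**Theorem 4.** *For these tasks and every $k\ge0$,*

$$c_k\,\psi_{d-k}(\delta)\le\gamma_k\le C_k\,\psi_{d-k}(\delta).$$

Together with Theorem 1, this gives the following optimal margins, up to absolute constants.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| PSD kernel | $1/\ln(1/\delta)$ | $\sqrt\delta$ | $\delta$ | $\delta$ |
| Random indefinite kernel | $1$ | $1/\ln(1/\delta)$ | $\sqrt\delta$ | $\delta$ |

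At $d=2$, indefiniteness reduces the inverse margin from polynomial to logarithmic. At $d=3$, one can take $T\asymp\delta^{-3}$, so ordinary halfspaces attain Theorem 2(a) up to a constant. For $d\ge4$, no indefinite kernel improves on the linear kernel by more than a constant factor.

The last case extends the known exponential limitation of PSD kernels on Boolean threshold functions [11, 21] to indefinite kernels.

**Corollary 5.** *The family of linear threshold functions on $\{0,1\}^n$ has $\gamma_{\rm ind}\le C\,2^{-n/5}$.*

## 6 Conclusions

For distribution-free margins, a random indefinite kernel is worth one unlabeled example. At constant margin and with $T$ tasks, this advantage can be a factor of order $T^{1/4}$ and no more. Removing it can take about $\sqrt T$ base kernels. For halfspaces it amounts to one dimension.

These results concern margins, and hence norm-constrained learning. They are not sample lower bounds for arbitrary algorithms, and the conversions are not claimed to be computationally efficient. We leave open whether a deterministic indefinite kernel can attain the gain in Theorem 4, and whether the logarithm in Theorem 2(b) is needed.

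## Supplementary Materials

We use two tools. The first is Grothendieck's inequality, whose constant is less than 2 [19]. It states that, for $K\in\mathcal K$ and $u_1,\dots,u_n\in\mathbb R^{\mathcal X}$,

$$\sum_j\|u_j\|_K\le2\max_{s\in\{\pm1\}^{\mathcal X}}\sum_j|s'u_j|. \tag{2}$$

The second reduces the problem to one distribution per task.

**Lemma 2.** *Let $F(K,u)$ be continuous, and convex in $u$. Suppose that for every probability vector $\lambda$ on $[T]$ and all $u_t\in U_t$,*

$$\max_{K\in\mathcal K}\sum_t\lambda_tF(K,u_t)\ge\beta .$$

*Then some distribution $\nu$ on $\mathcal K$ satisfies $\mathbb E_\nu F(K,u)\ge\beta$ for all $u\in U$.*

*Proof.* Apply the minimax theorem to mixed strategies on the compact sets $\mathcal K$ and $\{(t,u):u\in U_t\}$. In a mixed strategy of the second player, replace $u$ by its conditional mean given $t$. By convexity this does not increase the payoff of any $K$, so the value of the game is at least $\beta$. ∎

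### Proof of Lemma 1

The hinge loss is the maximum of $\mathbb E_P[g(1-y_th/(4\varepsilon\gamma))]$ over $g\in[0,1]^{\mathcal X_t}$. By the minimax theorem, we may choose the weights after $g$.

Let $\bar g=\mathbb E_Pg$. The case $\bar g=0$ is trivial. Otherwise, put $u=y_tgP/\bar g\in U_t$ and $\alpha_z=\mathrm{sign}\,(u'S(\cdot,z))$. Since $P\ge\bar g|u|$,

$$\mathbb E_P[g\,y_th]=\bar g\ \mathbb E_S\sum_zP(z)\,|u'S(\cdot,z)|\ge\bar g^2\gamma .$$

The value is therefore at most $\bar g-\bar g^2/(4\varepsilon)\le\varepsilon$.

For the converse, $\gamma/2\le\mathbb E_P[y_th]\le\mathbb E\,e(S,y_tP)$. ∎

### Proof of Theorem 1

Given a random $S$, let $K_z=\mathbb E[S(\cdot,z)S(\cdot,z)']\in\mathcal K$. Then $\|u\|_{K_z}\ge\mathbb E|u'S(\cdot,z)|$, so $\gamma_1\ge\gamma_{\rm ind}$.

Now let $(K_z)$ attain $\gamma_1$. For each $z$ there is a random sign vector $s_z$ with

$$\mathbb E|s_z'u|\ge\tfrac12\|u\|_{K_z}\quad\text{for all }u .$$

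For finitely many $u$, normalized to $\|u\|_{K_z}=1$, this follows from (2) and the minimax theorem. Compactness of the set of distributions on sign vectors extends it to all $u$.

Draw the $s_z$ independently, together with independent uniform signs $\zeta_z$. Define the symmetric matrix

$$S(x,z)=\tfrac12\big(\zeta_zs_z(x)+\zeta_xs_x(z)\big)\quad(x\ne z),\qquad S(z,z)=\tfrac12\zeta_zs_z(z).$$

Then $\mathbb E_\zeta[\zeta_z\,u'S(\cdot,z)]=\frac12s_z'u$. Thus $\mathbb E|u'S(\cdot,z)|\ge\frac14\|u\|_{K_z}$, which gives $\gamma_{\rm ind}\ge\gamma_1/4$.

For the last claim, apply Lemma 1 to the matrix with columns $s_z/2$. This gives weights $\alpha_z=\alpha_z(s_z)$ and a mean predictor $\bar h$ with hinge loss at most $\varepsilon$ at margin $\varepsilon\gamma_1$. With weights $\zeta_z\alpha_z$, a single draw of $S$ gives

$$h(x)=\tfrac12\sum_zP(z)\alpha_zs_z(x)+\tfrac12\zeta_x\sum_{z\ne x}P(z)\zeta_z\alpha_zs_x(z).$$

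The two terms have means $\bar h(x)$ and $0$, and each has variance at most $\|P\|_2^2/4$. Hence $\mathbb E|h(x)-\bar h(x)|\le\|P\|_2$. The claim follows because the loss is $1/(\varepsilon\gamma_1)$-Lipschitz. ∎

### Proof of Theorem 2

By Theorem 1, there are kernels $K_z$ with $\sum_z|u(z)|\,\|u\|_{K_z}\ge\gamma$ for all $u\in U$. In both parts, fix $\lambda$ and $u_1,\dots,u_T$ as in Lemma 2.

**(a)** Put $\Gamma=\max_K\sum_t\lambda_t\|u_t\|_K^2$ and $m(x)=(\sum_t\lambda_tu_t(x)^2)^{1/2}$. By Cauchy–Schwarz,

$$\gamma\le\sum_z\sum_t\lambda_t|u_t(z)|\,\|u_t\|_{K_z}\le\sqrt\Gamma\sum_zm(z).$$

Let $K\in\mathcal K$ have features $\phi_t(x)=\sqrt{\lambda_t}\,u_t(x)/m(x)$ for $t\in[T]$, with $0/0=0$. Then

$$\sum_xm(x)=\sum_t\sqrt{\lambda_t}\sum_xu_t(x)\phi_t(x)\le\sum_t\sqrt{\lambda_t}\,\|u_t\|_K\le\sqrt{T\,\Gamma}.$$

Hence $\Gamma\ge\gamma/\sqrt T$. Apply Lemma 2 with $F=u'Ku$, and take the kernel $\mathbb E_\nu K$.

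**(b)** Put $\tau=\gamma/6$, $F(K,u)=(\|u\|_K-\tau)_+$ and $\Gamma=\max_K\sum_t\lambda_tF(K,u_t)$. Define

$$P_t=|u_t|,\qquad\bar P=T^{-1/2}\sum_tP_t,\qquad\pi_t=P_t\{x:P_t(x)>\bar P(x)\},\qquad\bar\pi=\sum_t\lambda_t\pi_t .$$

Since $F\le1$ on $\mathcal K\times U$, we have $\gamma\le\tau+\pi_t+\sum_z\bar P(z)F(K_z,u_t)$. The total mass of $\bar P$ is $\sqrt T$, so averaging over $t$ gives

$$\gamma\le\tau+\bar\pi+\sqrt T\,\Gamma. \tag{3}$$

Let $J$ contain each task independently with probability $T^{-1/2}$. Let $K_J\in\mathcal K$ have the feature vector $(u_t(x))_{t\in J}\big/\sum_{r\in J}P_r(x)$. For $t\in J$,

$$\|u_t\|_{K_J}\ge\sum_x\frac{P_t(x)^2}{\sum_{r\in J}P_r(x)} .$$

Given $t\in J$, the denominator has mean at most $P_t(x)+\bar P(x)$. By Jensen's inequality, the right side has conditional mean at least $\pi_t/2$. Therefore $\Gamma\ge T^{-1/2}(\bar\pi/2-\tau)$. Together with (3), this gives $\gamma\le3\tau+3\sqrt T\,\Gamma$, that is,

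$$\Gamma\ge\beta:=\tau/\sqrt T .$$

By Lemma 2 and uniform continuity, some finitely supported $\nu$ satisfies $\mathbb E_\nu F(K,u)\ge\beta/2$ on $U$. We sample the base kernels from $\nu$.

Note that $F(K,u)$ is the maximum of $u'h-\tau\theta$ over $\theta\in[0,1]$ and functions $h$ of norm at most $\theta$ in the RKHS of $K$. These pairs form a compact convex set. For each task $t$, the minimax theorem therefore gives such pairs $(h_K,\theta_K)$ with

$$\mathbb E_\nu\big[y_t(x)h_K(x)-\tau\theta_K\big]\ge\beta/2\quad\text{for all }x\in\mathcal X_t .$$

Fix $x$ and let $Y=y_t(x)h_K(x)-\tau\theta_K/2$. Then $|Y|\le2\theta_K$, so $\mathbb EY^2\le4\,\mathbb E\theta_K$. Also, $\mathbb EY\ge\beta/2+\tau\,\mathbb E\theta_K/2$. Using $e^{-a}\le1-a+a^2$ for $|a|\le1$, we obtain

$$\mathbb E\,e^{-\tau Y/8}\le1-\tau\beta/16 .$$

For independent $K^1,\dots,K^M\sim\nu$, it follows that

$$\Pr\Big[\sum_mY_m\le0\Big]\le\exp\Big(-\frac{M\gamma^2}{576\sqrt T}\Big)\le\frac1{2NT}.$$

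Some draw thus makes this sum positive for all $t$ and all $x\in\mathcal X_t$.

Fix a task, and write $h_{K^m}=\theta_m\langle w_m,\phi_m\rangle$ with $\|w_m\|\le1$. Positivity implies $\Theta=\sum_m\theta_m>0$. The function $\Theta^{-1}\sum_mh_{K^m}$ has margin at least $\tau/2=\gamma/12$. For the kernel $\sum_m(\theta_m/\Theta)K^m$, its weight vector is $(\sqrt{\theta_m/\Theta}\,w_m)_m$, which has norm at most 1. ∎

### Proof of Theorem 3

For $q$ a power of 2, we use the $q^2$ points and the $q^2$ nonvertical lines of $\mathbb F_q^2$. Each line has $q$ points, and two distinct points lie on at most one line. For $q=1$, take one point and one line. In both parts, task $t$ is positive on a set $A_t$ and negative elsewhere. For $u\in U_t$, let $\pi$ be the mass of $A_t$ under $|u|$.

**(a)** Let $h=\lfloor\gamma^{-2}\rfloor$, and let $q$ be the largest power of 2 with $T_0:=q^2h\le T$. Then $qh\ge\sqrt T/(2\sqrt2\,\gamma)$. Take $\mathcal X=\mathbb F_q^2\times[h]$. For each line $\ell$, create $h$ tasks whose sets $A_t$ are independent uniformly random subsets of $\ell\times[h]$.

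Let $u_t$ correspond to the uniform distribution on $\ell\times[h]$. The quantity $qh\max_s\sum_t|s'u_t|$ is a maximum of $4^{T_0}$ Rademacher sums, each with $T_0qh$ terms. Its mean is therefore at most $2T_0\sqrt{qh}$. By (2), some outcome satisfies

$$\gamma_0\le4/\sqrt{qh}\le7\sqrt\gamma\,T^{-1/4}.$$

Next, take orthonormal vectors $e_x$ and $e_t$ indexed by inputs and tasks. For a landmark $z$, let $D_z$ be the set of $h$ inputs over the same point of the plane as $z$. Define

$$\phi_z(x)=e_x\quad(x\in D_z),\qquad\phi_z(x)=h^{-1/2}\sum_{t:\ x,z\in A_t}e_t\quad(x\notin D_z).$$

The last sum has at most $h$ terms, so $\|\phi_z\|\le1$. If $z\in A_t$, the vector $\sqrt h\,e_t+\sum_{x\in A_t\cap D_z}e_x$ represents the indicator of $A_t$ and has norm at most $\sqrt{2h}$. Hence $\|u\|_{K_z}\ge\pi/\sqrt{2h}$ for $z\in A_t$.

Averaging each $K_z$ with the all-ones kernel gives

$$\gamma_1\ge\min_{\pi\in[0,1]}\frac1{\sqrt2}\max\Big\{\frac{\pi^2}{\sqrt{2h}},\,|2\pi-1|\Big\}\ge\frac1{18\sqrt h}\ge\frac\gamma{18}.$$

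Theorem 1 now gives $\gamma_{\rm ind}\ge\gamma/72$.

**(b)** Let $T=q^2$, $\mathcal X=\mathbb F_q^2$, $p=T^{-2\eta}$ and $L=\lceil200/\eta\rceil$. There is one task per line $\ell$. Its set $A_\ell$ keeps each point of $\ell$ with probability $p$, independently over all incidences. Put $G(x,z)=1$ if some $A_\ell$ contains both $x$ and $z$, and $G(x,z)=0$ otherwise. We show that each of the three claims holds with probability tending to 1.

*Alignment.* Fix a line $\ell$ and sets $B\subseteq\ell$ and $D\subseteq\mathcal X\setminus\ell$, each of size at most $L$. For $x\in B$ and $z\in D$, the event $G(x,z)=1$ requires $z$ to be kept on the line through $x$ and $z$. These incidences are distinct for distinct pairs. So the probability that at least $L^2/20$ pairs have $G=1$ is at most

$$2^{L^2}p^{L^2/20}\le T^{-\eta L^2/20}\le T^{-10L}$$

for large $T$. There are at most $T^{5L}$ choices of $(\ell,B,D)$. Moreover, $G$ vanishes between $A_\ell$ and $\ell\setminus A_\ell$. With probability tending to 1, therefore,

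$$\mathbf 1_B'G\mathbf 1_D\le L^2/20\quad\text{for all }\ell,\ B\subseteq A_\ell,\ D\subseteq\mathcal X\setminus A_\ell\text{ with }|B|,|D|\le L. \tag{4}$$

Write $u\in U_\ell$ as $a-b$, its positive part minus its negative part. The coordinates of $|u|$ exceeding $1/L$ have total mass at most $L\|u\|_2^2$. After they are removed, $a$ and $b$ are convex combinations of vectors $\mathbf 1_B/L$ and $\mathbf 1_D/L$ as in (4). Thus $a'Gb\le1/20+L\|u\|_2^2$. Since $a'Ga=\pi^2$ and $b'Gb\ge0$,

$$u'\big(G+\mathbf 1\mathbf 1'+2LI\big)u\ge\pi^2+(2\pi-1)^2-\tfrac1{10}\ge\tfrac1{10}.$$

The matrix $S=(G+\mathbf 1\mathbf 1'+2LI)/(2L+2)$ has entries in $[0,1]$ and satisfies $u'Su\ge\eta/5000$.

*Margin.* Let $v_\ell=\mathbf 1_{A_\ell}-p\mathbf 1_\ell$. Then $v_\ell/\|v_\ell\|_1\in U_\ell$, and $\|v_\ell\|_1\ge pq$ once $p\le1/2$. For fixed signs $\zeta_\ell$ and a fixed sign vector $s$, the sum $\sum_\ell\zeta_\ell s'v_\ell$ consists of independent centered terms bounded by 1. Its variance is at most $Tpq$.

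Since $pq\ge1$, Bernstein's inequality bounds the probability that this sum exceeds $3T\sqrt{pq}$ by $e^{-9T/4}$. A union bound over the $4^T$ sign choices, followed by (2), gives $\gamma_0Tpq\le6T\sqrt{pq}$. This is $\gamma_0\le6T^{-1/4+\eta}$.

*Rank.* At most $\exp(CrT\ln T)$ sign matrices of size $T\times T$ are sign patterns of real matrices of rank at most $r$. This is a standard consequence of Warren's theorem; see [13]. Each label matrix has probability at most $(1-p)^{Tq}\le e^{-Tpq}$. A union bound therefore excludes $r\le c\,pq/\ln T$. ∎

### Proof of Theorem 4: Upper Bound

We need the classical smoothing property of the Radon transform, in the following form.

**Lemma 3.** *Let $v$ be uniform on $\mathbb S^{m-1}$, and let $\Psi(v,s)$ be a Borel map into the unit ball of a Euclidean space. Let $\sigma$ be a finite signed measure on $[-R,R]$, where $R\ge1$, with $|\hat\sigma(\omega)|\le B|\omega|^{(m-1)/2}$. Then*

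$$\int_{\xi\in\mathbb R^m,\ \|\xi\|\le1}\Big\|\mathbb E_v\int\Psi(v,\langle\xi,v\rangle+r)\,d\sigma(r)\Big\|\,d\xi\le C_mB\sqrt R .$$

*Proof.* Choose a vector-valued $g$, supported on the unit ball and satisfying $\|g\|\le1$, that attains the norm at each $\xi$ by duality. Let $g_v(s)$ be the integral of $g$ over $\{\langle\xi,v\rangle=s\}$. The left side equals

$$\mathbb E_v\int\langle\Psi(v,s),(g_v*\sigma)(s)\rangle\,ds .$$

The convolution is supported in $[-2R,2R]$, so this is at most $2\sqrt R\,(\mathbb E_v\|g_v*\sigma\|_2^2)^{1/2}$. Since $\hat g_v(\omega)=\hat g(\omega v)$, Plancherel's identity and polar coordinates give

$$\mathbb E_v\|g_v*\sigma\|_2^2\le\frac{B^2}{2\pi}\,\mathbb E_v\int|\omega|^{m-1}\|\hat g(\omega v)\|^2\,d\omega=C_mB^2\|g\|_2^2 .$$

Finally, $\|g\|_2^2$ is at most the volume of the unit ball. ∎

The upper bound is trivial if $d\le k$ or $\delta>1/100$. Otherwise put $m=\min\{d-k,3\}$, $n=m+k$ and $\Delta=10\delta$. We work in a subspace $\mathbb R^n\times\mathbb R$ of $\mathbb R^{d+1}$.

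*The hard distributions.* Choose an odd signed measure $\sigma$ of total variation 1 as follows.

- If $m\in\{2,3\}$, put masses $\pm\frac12$ at $\pm\Delta$. Then $|\hat\sigma(\omega)|=|\sin\Delta\omega|\le|\Delta\omega|^{(m-1)/2}$.
- If $m=1$, put $d\sigma=dr/(2r\ln(1/\Delta))$ on $\Delta\le|r|\le1$. Boundedness of the sine integral gives $|\hat\sigma|\le2/\ln(1/\Delta)$.

In both cases, Lemma 3 applies with $R=1$ and $B\le C\psi_m(\delta)$.

For nonzero $(a,b)$, let $\chi(a,b)\in\mathcal X$ be a point nearest to its normalization, with a fixed rule for ties. Let $\theta$ be uniform in the unit ball of $\mathbb R^n$. Associate with $\theta$ a task in $\mathcal W$ nearest to the normalization of $(-\theta,1)$. Generate its examples as

$$x=\chi(a,\langle\theta,a\rangle+r),\qquad a\text{ uniform on }\mathbb S^{n-1},\quad r\sim|\sigma|,$$

with $a$ and $r$ independent. Before rounding, the normalized inner product has the sign of $r$ and magnitude at least $\Delta/\sqrt{10}>3\delta$. Rounding changes it by at most $2\delta$. So these examples have label $\mathrm{sign}\,r$ and define a vector $u_\theta\in U$.

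*Conditioning on the landmarks.* Let $(K_Z)$ be any family of kernels, with feature maps $\phi_Z$. Then

$$\|u_\theta\|_{K_Z}=\Big\|\mathbb E_a\int\phi_Z\big(\chi(a,\langle\theta,a\rangle+r)\big)\,d\sigma(r)\Big\| .$$

The landmarks are generated by pairs $(a_j,r_j)$, $j\le k$, which are independent of $\theta$. Fix these pairs. The orthogonal complement $V$ of $a_1,\dots,a_k$ in $\mathbb R^n$ almost surely has dimension $m$. Write $\theta=\theta_0+\xi$ with $\theta_0\perp V$ and $\xi\in V$. The landmarks $Z$ depend on $\theta_0$ but not on $\xi$.

Similarly, write $a=a_0+\rho v$ with $a_0\perp V$. Here $v$ is uniform on the unit sphere of $V$ and independent of $(a_0,\rho)$. For fixed $\theta_0,a_0,\rho$, the integrand above is $\Psi(v,\langle\xi,v\rangle+r/\rho)$, where

$$\Psi(v,s)=\phi_Z\big(\chi(a_0+\rho v,\ \langle\theta_0,a_0\rangle+\rho s)\big).$$

Apply Lemma 3 to the image of $\sigma$ under $r\mapsto r/\rho$. Its parameters are $1/\rho$ and $B\rho^{-(m-1)/2}$, so the integral over $\|\xi\|\le1$ is at most $CB\rho^{-m/2}$.

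The density of $\theta$ is at most $C_k$, and $\theta_0$ and $\xi$ both lie in unit balls. The triangle inequality over $(a_0,\rho)$ thus gives

$$\mathbb E_\theta\,\mathbb E_Z\|u_\theta\|_{K_Z}\le C_kB\ \mathbb E\rho^{-m/2}.$$

If $k=0$, then $\rho=1$. Otherwise $\rho^2$ has the $\mathrm{Beta}(m/2,k/2)$ law, so the last expectation is finite. Hence $\gamma_k\le C_k\psi_{d-k}(\delta)$. ∎

### Proof of Theorem 4: Lower Bound

**Lemma 4.** *Let $m\in\{0,1,2\}$ and $0<\delta\le1/2$. There is a feature map $\phi$ on $\mathbb S^m$ with $\|\phi\|\le1$ and the following property. For every unit vector $v$, some $w$ with $\|w\|\le C/\psi_m(\delta)$ satisfies $|\langle w,\phi(x)\rangle|\le1$ everywhere, and $\langle w,\phi(x)\rangle=\mathrm{sign}\langle v,x\rangle$ whenever $|\langle v,x\rangle|\ge\delta$.*

*Proof.* For $m=0$, take $\phi(x)=x$. Otherwise we use a Whitney decomposition. Let $L$ be the least integer with $\sqrt3\,2^{-L}<\delta$. Consider the half-open dyadic cubes of side $2^{-j}$, $0\le j\le L$, that meet $\mathbb S^m$. Put

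$$n_j=2^{j(m-1)},\qquad\Sigma=\sum_{j=0}^L\sqrt{n_j}\le C/\psi_m(\delta).$$

For each cube of level $j$, take as a feature its indicator multiplied by $(\sqrt{n_j}/\Sigma)^{1/2}$. Then $\|\phi(x)\|=1$.

Call a cube *pure* if it misses $v^\perp$. Let $w$ represent the sum of the indicators of the maximal pure cubes, each signed according to its side of $v^\perp$. These cubes are disjoint, and they cover every $x$ with $|\langle v,x\rangle|\ge\delta$.

A maximal pure cube of level $j\ge1$ has a parent that meets both $\mathbb S^m$ and $v^\perp$. It therefore lies within $O(2^{-j})$ of $\mathbb S^m\cap v^\perp$, so there are $O(n_j)$ such cubes. There are $O(1)$ cubes at level 0. Thus $\|w\|^2\le C\sum_jn_j\Sigma/\sqrt{n_j}=C\Sigma^2$. ∎

If $d-k\ge3$, the linear kernel gives $\gamma_k\ge\delta$. By monotonicity in $k$, it remains to treat $m=d-k\in\{0,1,2\}$. Constants may now depend on $d\le k+2$. We use a sample compression argument in the style of [20].

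*The kernels.* A *pattern* $\kappa$ specifies an index $i\in[d+1]$, a sign $\zeta$, and $d$ homogeneous equations in $v\in\mathbb R^{d+1}$. The $j$-th equation is either $\langle v,z_j\rangle=\pm\delta v_i$ or $v_l=\pm v_i$ for some $l$. The number $Q$ of patterns depends only on $d$. If these equations, together with $v_i=\zeta$, have a unique solution, call it $v_\kappa(z_1,\dots,z_d)$.

For $Z=(z_1,\dots,z_k)$, let $\Pi_\kappa$ be the orthogonal projection onto the solution space of the first $k$ equations. Define

$$\phi_Z(x)=Q^{-1/2}\bigoplus_\kappa\phi\big(\Pi_\kappa x/\|\Pi_\kappa x\|\big).$$

Here $\phi$ is the map of Lemma 4 on the unit sphere of that space, with parameter $\delta/\sqrt{d+1}$. A block is set to zero if $\Pi_\kappa x=0$ or if the space does not have dimension $m+1$.

*Good landmarks have constant probability.* Fix a task $w$, its labeling $y$ and a distribution $P$. Call $v\in[-1,1]^{d+1}$ *accurate* if $P\{y(x)\langle v,x\rangle\ge\delta\}\ge3/4$. Let $p$ be the probability, over independent $z_1,\dots,z_d\sim P$, that some $v_\kappa(z_1,\dots,z_d)$ is accurate.

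Draw $x_1,\dots,x_n\sim P$ independently, with $n\ge d$. For suitable $i$ and $\zeta$, the polytope

$$\big\{v\in[-1,1]^{d+1}:\ v_i=\zeta,\ \ y(x_j)\langle v,x_j\rangle\ge\delta\text{ for all }j\big\}$$

contains $w/\|w\|_\infty$, so it has a vertex. A vertex is determined by $v_i=\zeta$ and $d$ further tight constraints. It thus equals $v_\kappa(x_{j_1},\dots,x_{j_d})$ for some pattern and some distinct indices, with unused positions filled arbitrarily.

For a fixed pattern and fixed indices, an inaccurate solution in the cube satisfies the other $n-d$ constraints with probability at most $(3/4)^{n-d}$. A union bound gives

$$1\le n^d\big(p+Q(3/4)^{n-d}\big).$$

Choosing $n$ large in terms of $d$ yields $p\ge c_d$.

*The margin.* Suppose that $v=v_\kappa(z_1,\dots,z_d)$ is accurate. Uniqueness makes the first $k$ equations independent, so their solution space has dimension $m+1$. It contains $v$, and $\|v\|\le\sqrt{d+1}$. On a set of mass at least $3/4$, therefore,

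$$y(x)\Big\langle\frac v{\|v\|},\frac{\Pi_\kappa x}{\|\Pi_\kappa x\|}\Big\rangle\ge\frac\delta{\sqrt{d+1}} .$$

Lemma 4 gives a predictor of norm at most $C_d/\psi_m(\delta)$ for $K_Z$ that is bounded by 1 and equals $y$ on this set. Its correlation with $y$ is at least $1/2$. Hence $\|yP\|_{K_Z}\ge c_d\psi_m(\delta)$ with probability at least $p$. This proves $\gamma_k\ge c_k\psi_{d-k}(\delta)$. ∎

### Proof of Corollary 5

Let $b=\lfloor n/5\rfloor$. We may assume $b\ge4$. Five blocks of $b$ bits affinely encode the points of $(-1,1)^5$ whose coordinates are odd multiples of $2^{-b}$. Their normalizations form a $\delta$-dense subset of $\mathbb S^4$ for $\delta=5\cdot2^{-b}$.

Choose one Boolean preimage for each normalized point. The tasks of Theorem 4 then become restrictions of linear threshold functions. Restricting tasks or inputs cannot decrease $\gamma_1$. Theorems 1 and 4 therefore give $\gamma_{\rm ind}\le C\psi_3(\delta)\le C'2^{-n/5}$. ∎
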